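\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\uno}{\mathbf 1}
\renewcommand{\t}{\mathrm{T}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\numberwithin{equation}{section}

\begin{document}

\title[Leading eigenvectors under a monotone adversary]
{Signs of leading eigenvectors and planted communities
under a monotone adversary: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove a Perron--Frobenius theorem for symmetric matrices with bounded entries, nearly half of which may be negative. It bounds the number of nonpositive entries of a leading eigenvector without assuming a spectral gap. We apply it to the stochastic block model with two equal communities and edge probabilities $p>q$, after an adversary has inserted any edges inside the communities and deleted any edges between them. Let $\alpha=(p+q)/2$ and $\mu=(p-q)/2$. If $n\mu^3$ exceeds a constant times $p\log(1/\mu)$ then, with high probability and whatever the adversary does, the signs of the leading eigenvector of the adjacency matrix centered by $\alpha$ misclassify only $O(p\mu^{-2}\log(1/\mu))$ vertices. This holds although the eigenvector may be almost orthogonal to the planted one. For $p+q\le1$ and $np\ge\log n$ we determine the sharp threshold for this robustness. When $p/q\to1$ it is
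$$
 n\mu^3=\tfrac{16}{27}\,\alpha(1-\alpha)^2\log(1/\mu).
$$
Above the threshold $o(n)$ vertices are misclassified. Below it the adversary can reduce the method to chance.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Perron--Frobenius theory, spectral method, community detection, semirandom model, sharp threshold.
\textit{MSC:} 15A18, 15B48, 05C80.

\section{Introduction}

Our starting point is a theorem of Fasino and Tudisco \cite[Thm.~3.1]{FT}, whose case $k=1$ goes back to \cite{TRH}.

\begin{theorem}\label{thm:FT}
Let $B$ be a symmetric $n\times n$ matrix and let $1\le k<n/2$. If
$$
 \uno^\t B\uno\ge\sqrt{(n-k)^2+k^2}\,\|B\|_{\mathrm F},
$$
then the largest eigenvalue of $B$ is simple and has an eigenvector with at least $n-k$ positive entries.
\end{theorem}

Here $\uno$ is the all-ones vector, and we write $J=\uno\uno^\t$. The theorem assumes no spectral gap, and it concerns signs, which are all that Newman's method \cite{Newman} reads from the leading eigenvector of a modularity matrix. In \cite{FT} these ideas yield a guarantee for that method in the stochastic block model with edge probabilities $p>q$. The use of the Frobenius norm requires a very strong signal, namely $2(p-q)^2\ge(p+q)(2-p-q)$.

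In the pure block model, perturbation theory handles much weaker signals \cite{McS,AFWZ}. A theory without gaps is needed when the graph departs from the model. The standard test is the \emph{monotone adversary} \cite{BS,FK}, who inspects the random graph and then inserts edges inside the communities and deletes edges between them at will. A clique on $o(n)$ vertices can then make the leading eigenvector almost orthogonal to the planted one, and a second clique can close the gap. For such reasons plain spectral methods are generally regarded as fragile in this model, in contrast with semidefinite programming \cite{FK,MPW,Moitra}.

We show that in a wide range of parameters the \emph{signs} of the eigenvector withstand every monotone adversary, and we find where that range ends. Let the two communities have equal size, let $A'$ be the modified adjacency matrix, and put $\alpha=(p+q)/2$ and $\mu=(p-q)/2$. Classify the vertices by the signs of a leading eigenvector of $A'-\alpha J$. The following statements hold with high probability.

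\begin{enumerate}
\item If $n\mu^3\ge 2^{14}p\log(1/\mu)$, then for every $A'$ only $O(p\mu^{-2}\log(1/\mu))$ vertices are misclassified. For fixed $p>q$ this is a bounded number. One further matrix--vector product removes all errors (Theorem \ref{thm:robust}).
\item If $p+q\le1$ and $np\ge\log n$, there is an explicit sharp threshold (Theorem \ref{thm:sharp}). Above it, $o(n)$ vertices are misclassified for every $A'$. Below it, some $A'$ causes $n/2-o(n)$ errors. If moreover $q/p$ is bounded away from zero, the adversary can impose any output it likes, up to $o(n)$ vertices.
\item In particular, for fixed $0<\alpha\le\frac12$ the threshold is
$$
 p-q=\Big(\frac{128}{81}\,\alpha(1-\alpha)^2\,\frac{\log n}{n}\Big)^{1/3}.
$$
\end{enumerate}

In (1) the number $\alpha$ need only be known to within $\mu/2$. The modularity matrix of \cite{FT} uses the observed density in its place. It satisfies (1) if the number of edges changes by at most $\mu n^2/6$, and some restriction of this kind is necessary.

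The closest earlier results are the following. Bhaskara et al.\ \cite{BJK} prove exact recovery by the Fiedler vector of the unnormalized Laplacian against adversaries that only insert edges. They assume either an upper bound on the internal edge probabilities, or degree and spectral gap conditions. We treat a different matrix, allow unrestricted insertions and deletions, and obtain matching bounds. Chierichetti et al.\ \cite{CPRT} show, at density $\frac12$, that a spectral method tolerates $o(\mu^2n^2)$ arbitrary changes. They also defeat it with $O(\mu^2n^2)$ changes when $\mu$ is at least of order $(\log n/n)^{1/3}$, by creating a localized eigenvector. Our attack also uses localized eigenvectors, but theirs is not restricted to monotone changes.

Convex programs, including Boppana's eigenvalue optimization, resist monotone adversaries as soon as $n\mu^2$ exceeds a constant times $p\log n$ \cite{FK,SL}. Specially designed algorithms resist a limited number of arbitrary changes even in sparse graphs, see \cite{HHMRS}. Our subject is the unmodified eigenvector method, and the threshold measures exactly how much more signal it needs.

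Section \ref{sec:signature} contains a deterministic theorem on the signs of a leading eigenvector. Section \ref{sec:community} applies it to the block model, and Section \ref{sec:sharp} establishes the sharp threshold. We first fix the notation and recall the tools.

\subsection{Notation and preliminary results}

Inequalities, absolute values and minima of vectors and matrices are entrywise. We write $v=v^+-v^-$ for the decomposition into positive and negative parts. The characteristic vector of a set $S$ is $\uno_S$, and $v_S$ is $v$ with its entries outside $S$ set to zero. We put $X(S,T)=\uno_S^\t X\uno_T$. The spectral norm is $\|X\|$. A \emph{leading eigenvector} of a symmetric matrix $X$ is one that belongs to its largest eigenvalue $\lambda_1(X)$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{remark}\label{rem:polytope}
Let $k$ be an integer. A vector $u$ with $0\le u\le\uno$ and $\|u\|_1\le k$ is a convex combination of vectors $\uno_S$, where $|S|\le k$ and $S$ lies in the support of $u$. If $\|u\|_1=k$, all these sets have $k$ elements.
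\end{remark}

Besides the inequalities of Chernoff, Bernstein and Bennett, we use two published results. The first follows from \cite[Cor.~3.12 and Rem.~3.13]{BvH}, and the second is contained in \cite[Thm.~1.1 and Cor.~1.1]{KR}.

\begin{theorem}\label{thm:norm}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in modulus. If the variances in each row sum to at most $d$, where $d\ge\log n$, then $\|X\|=O(\sqrt d)$ with high probability.
\end{theorem}

\begin{theorem}\label{thm:KR}
Let $X_1,\dots,X_m$ be independent and centered, with $|X_i|\le1$. Let $F$ be the maximum of $\sum_{i\in S}X_i$ over a family of sets $S$, each sum having variance at most $\sigma^2$. Put $w=\sigma^2+2\E F$. Then $\operatorname{Var}F\le w$, and for $x>0$
$$
 \P(F\ge\E F+x)\le\exp\big(-x^2/(2w+3x)\big).
$$
\end{theorem}

\section{A monotone criterion for the signature}\label{sec:signature}

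The variational proof of Perron's theorem tests the form $\lambda_1(B)I-B$ on the negative part of a leading eigenvector. We shall test it on a truncation of that part.

\begin{lemma}\label{lem:test}
Let $B$ be symmetric with $|b_{ij}|\le1$ and $\lambda=\lambda_1(B)>0$. Let $v$ be a leading eigenvector and let $0\le y\le v^-$. Then
$$
 0\le y^\t(\lambda I-B)y\le\|y\|_1\|v^--y\|_1-y^\t Bv^+ .
$$
\end{lemma}

\begin{proof}
The matrix $\lambda I-B$ is positive semidefinite and takes the same value on $v^+$ and $v^-$. Put $y'=v^--y$. Since $y^\t v^+=0$,
$$
 y^\t(\lambda I-B)y=y^\t(\lambda I-B)(v^+-y')=-y^\t Bv^+-\lambda y^\t y'+y^\t By'.
$$
Finally, $y^\t y'\ge0$ and $y^\t By'\le\|y\|_1\|y'\|_1$.
\end{proof}

For an integer $1\le k\le n$ and $\tau>0$ define the \emph{deficit}
$$
 \Delta_k(B,\tau)=\max_{|S|=k}\ \sum_{i=1}^n\Big(\tau-\frac1k\sum_{j\in S}b_{ij}\Big)^{+}.
$$
It measures by how much an average of $k$ columns can fall short of $\tau\uno$.

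\begin{theorem}\label{thm:PF}
Let $B$ be symmetric with $|b_{ij}|\le1$ and $\lambda=\lambda_1(B)>0$. Let $0<\tau\le1$, let $1\le k\le\max\{1,\lambda/2\}$ be an integer, and suppose that
$$
 \Delta:=\Delta_k(B,\tau)\le\tau\lambda/3 .
$$
Then $\lambda$ is simple and has an eigenvector with at most $3\Delta/\tau$ nonpositive entries.
\end{theorem}

\begin{proof}
Take any leading eigenvector $v$, and orient and scale it so that
$$
 \|v^+\|_1=1\ge b:=\|v^-\|_1 .
$$
The equation $\lambda v=Bv$ gives $|v_i|\le2/\lambda$, hence $v^+\le\uno/k$. Let $g=Bv^+$ and $\eta=\Delta/\lambda\le\tau/3$. By Remark \ref{rem:polytope} and convexity,
\begin{equation}\label{eq:deficit}
 \sum_i(\tau-g_i)^+\le\Delta .
\end{equation}
For every index with $v_i\le0$ we have
\begin{equation}\label{eq:neg}
 0\le\lambda v_i^-=(Bv^-)_i-g_i\le b-g_i .
\end{equation}
Set $y=\min\{v^-,(b/\lambda)\uno\}$ and $y'=v^--y$. By \eqref{eq:neg} we have $y'\le g^-/\lambda$, so $\|y'\|_1\le\eta$ by \eqref{eq:deficit}. Lemma \ref{lem:test} and \eqref{eq:deficit} now give
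$$
 \eta\|y\|_1\ge y^\t g\ge\tau\|y\|_1-\frac b\lambda\,\Delta
 =\tau\|y\|_1-\eta\big(\|y\|_1+\|y'\|_1\big).
$$
Thus $(\tau-2\eta)\|y\|_1\le\eta\|y'\|_1$. It follows that $\|y\|_1\le\|y'\|_1$, and
$$
 b\le2\eta\le2\tau/3<1 .
$$
In particular no leading eigenvector is orthogonal to $\uno$, so $\lambda$ is simple. If $v_i\le0$, then $g_i\le2\tau/3$ by \eqref{eq:neg}. Each such index contributes at least $\tau/3$ to \eqref{eq:deficit}, which bounds their number.
\end{proof}

For a positive matrix, take $k=1$ and let $\tau$ be the least entry. Then $\Delta=0$ and we recover the simplicity and positivity assertions of Perron's theorem. The example $B=J\oplus O$, with a zero block of order $m$, $\tau=\frac12$ and $k=2m\le(n-m)/2$, has exactly $m=\Delta/\tau$ zeros in its leading eigenvector. So the count is optimal up to the factor $3$.

The feature we shall exploit is that the deficit cannot grow when entries of $B$ are increased. A lower bound on $\lambda$ obtained from $\uno^\t B\uno/n$ is preserved as well.

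\section{Spectral community detection with a monotone adversary}\label{sec:community}

Let $V=\{1,\dots,n\}$ be split into communities $C$ and $\bar C$ of size $n/2$, and let $z=\uno_C-\uno_{\bar C}$. Let $A$ be the adjacency matrix of a random graph without loops. Its edges are independent, with probability $p$ inside the communities and $q<p$ between them. Both probabilities may depend on $n$. We write
$$
 \alpha=\frac{p+q}2,\qquad \mu=\frac{p-q}2,\qquad L=\log\frac1\mu,\qquad
 \Phi=\frac{n\mu^3}{pL}.
$$
A \emph{monotone modification} of $A$ is the adjacency matrix $A'$ of any loopless graph such that $z_iz_j(a'_{ij}-a_{ij})\ge0$ for all $i,j$. For a parameter $\beta$ let
$$
 M_\beta=A'-\beta J .
$$
The choice $\beta=\uno^\t A'\uno/n^2$ gives the \emph{modularity matrix} used in \cite{FT}. The number of vertices misclassified by a vector $v$, with zeros counted as errors, is
$$
 \err(v)=\min_{\sigma=\pm1}\,|\{i:\sigma z_iv_i\le0\}| .
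$$

As in \cite{FTgen}, we conjugate by $Z=\operatorname{diag}(z)$. Put
$$
 B=ZM_\beta Z+pI,\qquad W=Z(A-\E A)Z .
$$
Then $v$ is a leading eigenvector of $B$ if and only if $Zv$ is one of $M_\beta$, and $\err(Zv)$ is at most the number of nonpositive entries of $v$. For $A'=A$ and $\beta=\alpha$ we have $B=\mu J+W$. For every $A'$ and every $\beta\in[q,p]$ we have
\begin{equation}\label{eq:dom}
 |b_{ij}|\le1,\qquad B\ge(\mu-|\beta-\alpha|)J+W .
\end{equation}
For fixed sets $S$ and $T$, possibly overlapping, $W(S,T)$ is a sum of independent centered variables bounded by $2$. Its variance is at most $2p|S||T|$.

\begin{lemma}\label{lem:deficit}
Let $1\le k\le n$ and $\ell=3+\log(n/k)$, and assume $k\mu^2\ge128p\ell$. With probability at least $1-e^{-k}$ the following holds for all $A'$ and $\beta$ such that $|\beta-\alpha|\le\mu/2$ and $\lambda_1(B)\ge2k$. The eigenvalue $\lambda_1(B)$ is simple and has an eigenvector with at most $192p\ell/\mu^2$ nonpositive entries.
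\end{lemma}

\begin{proof}
Let $\tau=\mu/4$, so that $B\ge2\tau J+W$. Then
$$
 k\Delta_k(B,\tau)\le\max_{|S|=k,\ T\subseteq V}X_{S,T},\qquad
 X_{S,T}=-W(S,T)-\tau k|T| .
$$
The right-hand side does not depend on $A'$ or $\beta$. Let $\theta=\tau/(4p)\le\frac12$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
 \E e^{\theta X_{S,T}}\le e^{k|T|(2p\theta^2-\theta\tau)}
 =e^{-k|T|\mu^2/(128p)}\le(k/n)^{|T|}.
$$
The sum over all $S$ and $T$ is at most $(en/k)^k(1+k/n)^n\le e^{k(\ell-1)}$. By Markov's inequality, with probability at least $1-e^{-k}$ all the $X_{S,T}$ are at most $k\ell/\theta$. In that event
$$
 \Delta_k(B,\tau)\le16p\ell/\mu\le\tau k/2\le\tau\lambda_1(B)/4,
$$
and Theorem \ref{thm:PF} applies.
\end{proof}

\begin{theorem}\label{thm:robust}
Assume $\Phi\ge2^{14}$. With high probability the following statements hold simultaneously for all monotone modifications $A'$ and all $\beta$ with $|\beta-\alpha|\le\mu/2$.
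\begin{enumerate}
\item The eigenvalue $\lambda_1(M_\beta)$ is simple, and its eigenvector $v$ satisfies
$$
 \err(v)\le2^{11}\,pL/\mu^2 .
$$
\item Let $s\in\{\pm1\}^n$ be the vector of signs of $v$, with zeros assigned arbitrarily. Then the vector of signs of $M_\beta s$ is $z$ or $-z$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\mu n\ge n\mu^2/p\ge\max\{1/\mu,n\mu^2\}\ge n^{1/3}$. So Bernstein's inequality gives $\|W\uno\|_\infty\le\mu n/8$ with high probability. By \eqref{eq:dom}, all row sums of $B$ are then at least $3\mu n/8$, and so is $\lambda_1(B)$.

Take $k=\lceil\mu n/8\rceil$. For large $n$ we have $\lambda_1(B)\ge2k$. Since $L\ge\log2$, also $\ell\le3+\log8+L\le9L$. Hence $k\mu^2\ge2^{11}pL\ge128p\ell$, and Lemma \ref{lem:deficit} proves the first claim.

Orient $v$ so that $Zs=\uno-2\uno_T$, where $|T|\le2^{11}pL/\mu^2\le\mu n/8$. Every entry of $ZM_\beta s=(B-pI)Zs$ is at least $3\mu n/8-2|T|-1$, which is positive for large $n$.
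\end{proof}

\begin{corollary}\label{cor:modularity}
Assume $\Phi\ge2^{14}$. With high probability, the conclusions of Theorem \ref{thm:robust} hold for the modularity matrix of every monotone modification whose number of edges differs from that of $A$ by at most $\mu n^2/6$.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, $\uno^\t A\uno/n^2=\alpha+o(\mu)$ with high probability. The modification changes this ratio by at most $\mu/3$.
\end{proof}

Only the net change is restricted in the corollary, and the restriction cannot simply be dropped. Split $C$ into two halves and turn each into a clique. Up to an error of norm $O(pn)+o(n)$, the modularity matrix is a block matrix with nonzero eigenvalues $n/4$ and $(1\pm\sqrt5)n/16$. The eigenvector of $n/4$ has opposite signs on the two halves. So for small fixed $p>q$ a constant fraction of the vertices is misclassified.

\begin{remark}
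The eigenvector in Theorem \ref{thm:robust} need not be close to $z$. Suppose that $p\le\frac12$ and $\mu\to0$, and turn a set $S\subset C$ into a clique, where $\mu n=o(|S|)$ and $|S|=o(n)$. Then $B$ differs from $(1-\beta)\uno_S\uno_S^\t$ by $o(|S|)$ in norm. Thus $v$ concentrates on $S$ and its cosine with $z$ tends to zero, while almost all of its signs are correct.
\end{remark}

\section{The sharp threshold}\label{sec:sharp}

Throughout this section $p+q\le1$ and $np\ge\log n$, and we put $h=1-\alpha\in[\frac12,1]$. Let
$$
 D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},
$$
with the usual conventions at the endpoints and the value $+\infty$ for $x\notin[0,1]$. Define
\begin{gather*}
 \Lambda(t)=\min\{D(p-t\|p),\,D(q+t\|q)\},\\
 \psi(\rho)=\frac{\mu n}{2\rho hL}\,\Lambda\Big(\frac{\mu}{1-\rho}\Big),\qquad
 \Psi=\inf_{0<\rho<1}\psi(\rho).
\end{gather*}

These formulas have an informal explanation. Two cliques on $k$ vertices create two eigenvalues near $hk$; put $\rho=\mu n/(hk)$. The entries of $B$ between the cliques have mean $\mu$, and walks through the other vertices raise this coupling to $\mu/(1-\rho)$. The cliques receive opposite signs if the noise between them outweighs it. This has probability about $\exp(-k^2\Lambda(\mu/(1-\rho)))$, and the adversary can choose among about $e^{2kL}$ pairs of sets. So the attack should be available when $\psi(\rho)<1$. The next theorem confirms this, and shows that no other attack does better.

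\begin{theorem}\label{thm:sharp}
Assume $p+q\le1$ and $np\ge\log n$.
\begin{enumerate}
\item Suppose $\liminf\Psi>1$, and let $\varepsilon_n\to0$. There is a constant $K$ such that, with high probability, for all monotone modifications $A'$ and all $\beta$ with $|\beta-\alpha|\le\varepsilon_n\mu$, the eigenvalue $\lambda_1(M_\beta)$ is simple and its eigenvector satisfies
$$
 \err(v)\le KpL/\mu^2=o(n).
$$
\item Suppose $\limsup\Psi<1$. With high probability there is a monotone modification for which $\lambda_1(M_\alpha)$ is simple and its eigenvector satisfies
$$
 \err(v)\ge n/2-o(n).
$$
If $q/p$ is bounded away from zero, one can instead make the signs of $v$ agree with any prescribed $s\in\{\pm1\}^n$ in all but $o(n)$ places.
\item If also $\liminf\Psi>0$ in part (2), then $O(\mu^2n^2)$ changes suffice, and the conclusions of part (2) hold for the modularity matrix as well.
\end{enumerate}
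\end{theorem}

As in Corollary \ref{cor:modularity}, part (1) covers the modularity matrix when the number of edges is allowed to change by $o(\mu n^2)$.

We record two elementary estimates. From
$$
 \frac{(x-y)^2}{2\max\{x,y\}}\le D(x\|y)\le\frac{(x-y)^2}{y(1-y)}\qquad(0\le x\le1)
$$
we get $\Lambda(\kappa\mu)\ge\kappa\mu^2/(4p)$ for $\kappa\ge1$, and
\begin{equation}\label{eq:psi}
 \psi(\rho)\ge\frac{\Phi}{8\rho(1-\rho)},\qquad\qquad
 \psi(1/3)=O(\Phi)\ \text{ if }\mu\le\tfrac14 .
\end{equation}
Note also that $\mu\to0$ whenever $\Phi$ is bounded.

\begin{corollary}\label{cor:1627}
Assume $p+q\le1$ and $np\ge\log n$. If $p/q\to1$, then
$$
 \Psi=(1+o(1))\,\frac{27}{16}\cdot\frac{n\mu^3}{\alpha(1-\alpha)^2\log(1/\mu)} .
$$
If $np=o(\sqrt{n\log n})$, then $\Psi\to0$ for every choice of $q<p$.
\end{corollary}

\begin{proof}
By \eqref{eq:psi}, the infimum may be restricted to a fixed compact subinterval of $(0,1)$ containing $\frac13$. If $\mu=o(\alpha)$, Taylor's formula gives $\Lambda(t)=(1+o(1))t^2/(2\alpha h)$ uniformly for $t=O(\mu)$. Hence, on that interval,
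$$
 \psi(\rho)=\frac{(1+o(1))\,n\mu^3}{4\rho(1-\rho)^2\,\alpha h^2L}.
$$
The maximum of $4\rho(1-\rho)^2$ is $16/27$, attained at $\rho=\frac13$. For the second claim, use \eqref{eq:psi} and $\Phi\le np^2/\log(1/p)\to0$.
\end{proof}

For fixed $\alpha$ we have $L=(\frac13+o(1))\log n$ at the threshold, which gives the formula in the introduction. The rest of the paper proves Theorem \ref{thm:sharp}.

\subsection{Above the threshold}

Theorem \ref{thm:robust} gives the error bound of part (1) for those $n$ with $\Phi\ge2^{14}$. For the other $n$ we have $\mu\to0$, and $\Phi$ is bounded away from zero by \eqref{eq:psi}. In both cases $pL/\mu^2\le\min\{\mu n/\Phi,L/\mu^2\}=o(n)$. So from now on $\Phi\asymp1$ and $\mu\to0$. Put
$$
 \nu=\mu n\asymp pL/\mu^2 .
$$
We must prove simplicity and $\err(v)=O(\nu)$.

We divide $V$ into \emph{parts}. If $\alpha\le n^{-1/4}$, the parts are $C$ and $\bar C$. Otherwise $V$ is the only part, and in this case $\Phi\asymp1$ implies $\mu=o(\alpha)$. Since $\alpha\le h$, we have, uniformly,
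\begin{equation}\label{eq:parts}
 b_{ij}\le h+o(1)\ \text{ for all }i,j,\qquad
 b_{ij}\le o(1)\ \text{ for $i,j$ in different parts.}
\end{equation}
Fix $\gamma<1$ with $\gamma\liminf\Psi>1$.

\begin{lemma}\label{lem:noise}
Each of the following statements holds with high probability.
\begin{itemize}
\item[(W1)] $\|W\|=O(\sqrt{np})$.
\item[(W2)] $|W(S,T)|\le\varepsilon\mu\nu^2$ whenever $|S|\le\nu$ and $|T|\le\delta\nu$. Here $\varepsilon>0$ is fixed and $\delta=\delta(\varepsilon)\in(0,1)$ is small enough.
\item[(W3)] $W(S,T)\ge-\mu k^2/(1-r)$ whenever $S$ and $T$ are disjoint, have at most $k$ elements each, and are each contained in a part. Here $r\in(0,1)$ is fixed and $k=\lfloor\gamma\nu/(rh)\rfloor$.
\end{itemize}
\end{lemma}

\begin{proof}
(W1) is Theorem \ref{thm:norm}. By Bennett's inequality and the concavity of the logarithm, a given pair violates (W2) with probability at most
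$$
 2\exp\Big(-\frac{\varepsilon\mu\nu^2}4\log\Big(1+\frac{\varepsilon\mu}{\delta p}\Big)\Big)
 \le2\exp\Big(-\frac{\varepsilon\Phi}4\,\nu L\log\Big(1+\frac\varepsilon\delta\Big)\Big).
$$
There are at most $e^{2\nu(L+1)}$ pairs, so a small $\delta$ suffices.

For (W3) let $t=\mu/(1-r)$. A given pair fails with probability at most $\exp(-(1-o(1))k^2\Lambda(t))$. With two parts this is Chernoff's bound for $k^2$ identically distributed summands. It remains valid for fewer summands, because the moment generating function of a centered variable is at least $1$. With one part it is Bernstein's inequality, because then $t=o(\alpha)$, all variances are $(1+o(1))\alpha h$, and $\Lambda(t)=(1+o(1))t^2/(2\alpha h)$. Now $k\Lambda(t)\ge(2-o(1))\gamma\Psi L$, whereas there are at most $(en/k)^{2k}=e^{(2+o(1))kL}$ pairs.
\end{proof}

\begin{proof}[Proof of part (1) of Theorem \ref{thm:sharp}]
Suppose the claim fails for every $K$. Consider the events of Lemma \ref{lem:noise} for rational $\varepsilon$ and $r$, together with the event of Lemma \ref{lem:deficit} for $k=\lfloor K_0\nu\rfloor$. Here $K_0$ is a constant large enough for that lemma to apply. These are countably many events of high probability. By a diagonal argument there is a sequence of values $n\to\infty$ and of choices of $A,A',\beta$ along which each event eventually holds, and yet either $\lambda=\lambda_1(B)$ is always multiple or the number of errors divided by $\nu$ tends to infinity. We work with this deterministic sequence and pass to subsequences freely.

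\smallskip
\emph{Step 0: preliminaries.}
Put $\mu'=\mu-|\beta-\alpha|=\mu-o(\mu)$. By (W1) we have $\|W\|=o(\nu)$, so
\begin{equation}\label{eq:ones}
 \lambda\ge\uno^\t B\uno/n\ge\nu-o(\nu).
\end{equation}
Lemma \ref{lem:deficit} excludes $\lambda\ge2K_0\nu$ for large $n$. So we may assume $\nu/\lambda\to\rho\in(0,1]$. The matrix $N=B-\mu'J-W$ is nonnegative, hence $\|N\|=\lambda_1(N)\le\lambda+\|W\|$. Therefore
\begin{equation}\label{eq:normB}
 \|B\|=O(\nu).
\end{equation}
Choose a rational $r\in(\gamma\rho,\rho)$. Let $k$ be as in (W3) and let $\kappa=1/(1-r)$. For large $n$,
\begin{equation}\label{eq:kappa}
 hk\le\lambda,\qquad\kappa(1-\rho)<1 .
\end{equation}

Call a sequence of vectors $u\ge0$ \emph{spread} if $\|u\|_1=O(1)$ and $\|u\|_\infty=O(1/\nu)$. Spread vectors $u,u'$ have three properties.
\begin{itemize}
\item[(a)] $\|Wu\|_2=o(\mu\sqrt n)$, and hence $\|Wu\|_1=o(\nu)$.
\item[(b)] If $\|u'\|_1\to0$, then $u^\t Wu'=o(\mu)$. In particular, if $|T|=o(\nu)$ then $\|(Wu)_T\|_1=o(\mu\nu)$.
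\item[(c)] If $\omega\to\infty$, only $o(\nu)$ indices satisfy $|(Wu)_i|\ge\omega\mu$.
\end{itemize}
Indeed, $\|Wu\|_2^2=O(np/\nu)=O(\mu^2n/L)$, which is (a). Property (b) follows from (W2) and Remark \ref{rem:polytope}. If (c) failed, we could choose among those indices a set $T$ with $|T|=o(\nu)$ and $\omega|T|/\nu\to\infty$, contrary to (b).

Let $v$ be a leading eigenvector of $B$, chosen orthogonal to $\uno$ if $\lambda$ is multiple. Put $x=v^+$, and normalize so that $\|x\|_1=1\ge b:=\|v^-\|_1$. Since $|v_i|\le2/\lambda$, both $x$ and $v^-$ are spread. Define
$$
 Q=\{i:v_i\le0\},\qquad f=(B-\lambda I)x=(B-\lambda I)v^-,\qquad R=\uno^\t f/\nu .
$$
The vector $f$ agrees with $Bx$ on $Q$ and with $Bv^-$ outside $Q$. By \eqref{eq:dom}, $f\ge\mu'b\uno-|Wx|-|Wv^-|$. So (a) gives
\begin{equation}\label{eq:R}
 R\ge b-o(1),\qquad\|f^+\|_1=\nu(R+o(1)).
\end{equation}

\smallskip
\emph{Step 1: a sharp bound for the noise.}
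Let $u$ be a spread vector supported on $Q$. Suppose that $u_i\le(\|u_P\|_1+o(1))/k$ for every part $P$, uniformly in $i\in P$. We claim that
\begin{equation}\label{eq:step1}
 -u^\t Wx\le\kappa\mu m\|u\|_1+o(\mu),\qquad m:=\min\{1,\,1-\rho+\rho R\}.
\end{equation}
Write $x=x_0+\xi$ with $x_0=\min\{x,(\mu/\lambda)\uno\}$. By (a),
$$
 |u^\t Wx_0|\le\|Wu\|_1\,\mu/\lambda=o(\mu).
$$
From $\lambda x=Bx-f$ we get $\lambda x_0\ge\mu'\uno-|Wx|-f^+$. Summing the entries gives $\lambda\|x_0\|_1\ge\nu(1-R-o(1))$, so that $\|\xi\|_1\le m+o(1)$.

Let $d=|Bx_0|+|Wv^-|$. If $i\in P\setminus Q$, then \eqref{eq:dom} and \eqref{eq:parts} give
$$
 \lambda\xi_i\le\lambda v_i=(B\xi)_i+(Bx_0)_i-(Bv^-)_i\le h\|\xi_P\|_1+o(1)+d_i .
$$
Since $\|x_0\|_2^2\le\mu/\lambda=O(1/n)$, we obtain $\|d\|_2^2=O(\mu\nu)$ from \eqref{eq:normB} and (a). So only $o(\nu)$ indices have $d_i>\mu^{1/4}$. Let $\xi'$ be $\xi$ with these entries set to zero. By (b), $u^\t W(\xi-\xi')=o(\mu)$. By \eqref{eq:kappa}, $\xi'_i\le(\|\xi_P\|_1+o(1))/k$ for $i\in P$. The supports of $u$ and $\xi'$ are disjoint, so Remark \ref{rem:polytope} and (W3) give, for any parts $P$ and $P'$,
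$$
 -u_P^\t W\xi'_{P'}\le\kappa\mu\,(\|u_P\|_1+o(1))(\|\xi_{P'}\|_1+o(1)).
$$
Summing over $P$ and $P'$ proves \eqref{eq:step1}.

\smallskip
\emph{Step 2: truncation of the negative part.}
For any sequence $\omega\to\infty$ there is a vector $y$ with $0\le y\le v^-$ such that
\begin{equation}\label{eq:trunc}
 \|v^--y\|_1=o(\mu),\qquad
 \lambda y_i\le h\|v^-_P\|_1+o(b)+\omega\mu\quad(i\in P).
\end{equation}
Indeed, for $i\in P\cap Q$ we have
$$
 \lambda v^-_i=(Bv^-)_i-(Bx)_i\le h\|v^-_P\|_1+o(b)+|(Wx)_i| .
$$
Let $T=\{i:|(Wx)_i|\ge\omega\mu\}$ and $y=(v^--|Wx|_T/\lambda)^+$. The second estimate in \eqref{eq:trunc} is immediate. The first follows from (c) and (b).

\smallskip
\emph{Step 3: we have $b=O(\mu)$.}
Otherwise we may assume $b/\mu\to\infty$. Apply Step 2 with $\omega=\sqrt{b/\mu}$, so that $\omega\mu=o(b)$. Then $u=y/b$ satisfies the hypotheses of Step 1 and $\|u\|_1=1-o(1)$. Lemma \ref{lem:test}, \eqref{eq:dom} and \eqref{eq:step1} give
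$$
 y^\t(\lambda I-B)y\le-\mu b-y^\t Wx+o(\mu b)\le\mu b\,(\kappa m-1+o(1)).
$$
By \eqref{eq:trunc} and \eqref{eq:ones}, respectively,
$$
 \uno^\t(\lambda I-B)y=-\nu(R+o(1)),\qquad
 \uno^\t(\lambda I-B)\uno\le n\nu\Big(\frac{1-\rho}\rho+o(1)\Big).
$$
Evaluate the positive semidefinite form $\lambda I-B$ at $y+(\kappa\rho b/n)\uno$, and divide by $\mu b$. Using $m\le1-\rho+\rho R$, we find
\begin{align*}
 0&\le\kappa m-1-2\kappa\rho R+\kappa^2\rho(1-\rho)b+o(1)\\
  &\le\kappa(1-\rho)-1-\kappa\rho\big(R-\kappa(1-\rho)b\big)+o(1).
\end{align*}
By \eqref{eq:kappa} and \eqref{eq:R}, the last line is at most $\kappa(1-\rho)-1+o(1)$, which is negative. This contradiction proves $b=O(\mu)$.

In particular $b<1$ for large $n$, so $v$ is not orthogonal to $\uno$ and $\lambda$ is simple. By the choice of our sequence, $|Q|/\nu\to\infty$.

\smallskip
\emph{Step 4: conclusion.}
Apply Step 2 with $\omega\to\infty$ so slowly that $\omega\mu\to0$ and $\omega\nu=o(|Q|)$. Since $b=O(\mu)$, we have $\|y\|_2^2=O(\omega\mu^2/\nu)$. By \eqref{eq:normB},
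\begin{equation}\label{eq:By}
 \|By\|_2^2=O(\omega\mu^2\nu)=o(\mu^2|Q|).
\end{equation}
Also $\|B(v^--y)\|_\infty=o(\mu)$. Consequently
$$
 \nu R\le\|Bv^-\|_1\le\sqrt n\,\|By\|_2+o(\nu)=O(\nu\sqrt{\omega\mu})+o(\nu)=o(\nu),
$$
so $m\le1-\rho+o(1)$. By \eqref{eq:By}, there is a set $U\subseteq Q$ of size $k$, contained in one part, on which $(Bv^-)_i=o(\mu)$ uniformly. For $i\in U$ we get
$$
 (Bx)_i=\lambda v_i+(Bv^-)_i\le o(\mu).
$$
On the other hand, Step 1 applies to $u=\uno_U/k$ and gives
$$
 u^\t Bx\ge\mu'+u^\t Wx\ge\mu\big(1-\kappa(1-\rho)-o(1)\big).
$$
These two estimates contradict \eqref{eq:kappa}.
\end{proof}

\subsection{Below the threshold}

The adversary needs a submatrix of atypical density, whose order may be a power of $n$. For related results on extreme submatrices see \cite{BDN,GZ}. We prove the version we need. The device of strengthening a weak probability bound by concentration is that of Frieze \cite{Frieze}.

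\begin{lemma}\label{lem:submatrix}
Let $X$ be an $N\times N$ matrix of independent Bernoulli variables with mean $\pi$. Let $k\le N$ and $k\to\infty$. Let $\pi'\asymp\pi$ with $0<\pi,\pi'\le\frac23$, and put $t=|\pi'-\pi|$. Assume
$$
 \omega:=t^2k/\pi\to\infty,\qquad kD(\pi'\|\pi)\le2\log(N/k).
$$
Then with high probability some $k\times k$ submatrix has sum $k^2(\pi'+o(t))$.
\end{lemma}

\begin{proof}
Let $\P$ be the law of $X$. Let $\mathbb Q$ be the law obtained by choosing $k$-sets $S$ and $S'$ of rows and columns uniformly, and giving the entries in $S\times S'$ mean $\pi'$. We first bound the relative entropy $\mathrm{KL}(\mathbb Q\|\P)$.

The log-likelihood ratio of one entry is $l(x)=D+\theta(x-\pi')$, where $D=D(\pi'\|\pi)$ and $|\theta|=O(t/\pi)$. The density $d\mathbb Q/d\P$ is the average of $\exp\sum_{T\times T'}l(x_{ij})$ over all pairs of $k$-sets $T,T'$. Under $\mathbb Q$, condition on $S$, $S'$ and the entries in $S\times S'$. Every other entry has $\E e^{l(x_{ij})}=1$. Moreover, for $U\subseteq S$, a uniform $k$-set $T$ satisfies $T\cap S=U$ with probability at most $(k/N)^{|U|}$. So Jensen's inequality gives
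$$
 \mathrm{KL}(\mathbb Q\|\P)\le\E_{\mathbb Q}\log\sum_{U\subseteq S,\,U'\subseteq S'}
 \Big(\frac kN\Big)^{|U|+|U'|}e^{|U||U'|D+|\theta|\Gamma},
$$
where $\Gamma=\max_{U,U'}|\sum_{U\times U'}(x_{ij}-\pi')|$. By hypothesis,
$$
 |U||U'|D\le(|U|+|U'|)\,kD/2\le(|U|+|U'|)\log(N/k).
$$
Bernstein's inequality and a union bound over $4^k$ pairs give $\E_{\mathbb Q}\Gamma=O(\sqrt{\pi k^3}+k)$. Hence
$$
 \mathrm{KL}(\mathbb Q\|\P)\le k\log4+|\theta|\,\E_{\mathbb Q}\Gamma=O(k\sqrt\omega).
$$

Let $F$ be the maximum of $\operatorname{sign}(\pi'-\pi)\sum(x_{ij}-\pi)$ over all $k\times k$ submatrices. Fix $\varepsilon>0$ and let $\mathcal E=\{F\ge(1-\varepsilon)tk^2\}$. By Chebyshev's inequality, $\mathbb Q(\mathcal E)\to1$. The inequality $\mathrm{KL}(\mathbb Q\|\P)\ge-\mathbb Q(\mathcal E)\log\P(\mathcal E)-\log2$ then shows that $\P(\mathcal E)\ge e^{-O(k\sqrt\omega)}$.

From now on we work under $\P$. If $\E F\le(1-2\varepsilon)tk^2$, Theorem \ref{thm:KR} gives $\P(\mathcal E)\le e^{-c\varepsilon^2k\omega}$ with a constant $c>0$, which is eventually impossible. Thus $\E F\ge(1-o(1))tk^2$. The variance bound of Theorem \ref{thm:KR} now shows that $F\ge(1-o(1))tk^2$ with high probability.

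A fixed submatrix has centered sum $o(tk^2)$ with high probability. Pass from it to the extremal one by exchanging one row or column at a time. Each exchange alters the sum by at most $k=o(tk^2)$, so some submatrix on the way has the required sum.
\end{proof}

The next lemma turns such a submatrix into a modification of the graph. Two cliques of opposite sign are balanced so that their effects on the other vertices nearly cancel. A few more changes then decide the signs of those vertices.

\begin{lemma}\label{lem:attack}
Consider a sequence of realizations of $A$ with $\|W\|=O(\sqrt{np})$, and integers $k$ such that
\begin{equation}\label{eq:scales}
 k=o(n),\qquad\mu^2k/p\to\infty,\qquad\mu n/(hk)\to\rho\in[0,1).
\end{equation}
Let $S$ and $S'$ be disjoint $k$-sets, each contained in a community, with
\begin{equation}\label{eq:pair}
 W(S,S')=-(\kappa+o(1))\mu k^2,\qquad\kappa(1-\rho)>1,
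\end{equation}
where $\kappa$ is constant. Let $U\subseteq V$ with $|U|/n\to u_0$. Assume that $U$ lies in the community of $S'$, or that $q/p$ is bounded away from zero.

Then there is a monotone modification with $O(k^2)$ changes such that, for $\beta=\alpha+o(\mu)$ and large $n$, the eigenvalue $\lambda_1(B)$ is simple. It has an eigenvector that is negative on $U$ and positive outside $U$, with $o(n)$ exceptions.
\end{lemma}

\begin{proof}
From \eqref{eq:scales} we get $\mu\to0$, $\mu k\to\infty$ and
\begin{equation}\label{eq:small}
 \sqrt{np}+\mu k=o(\mu\sqrt{nk}),\qquad\mu\sqrt{nk}=o(k).
\end{equation}
Fix a small constant $\delta>0$ such that
$$
 c_0:=\kappa-\frac{1+\rho\delta u_0}{1-\rho}>0,\qquad\text{and put}\qquad
 a=1+\rho\delta u_0+\frac{(1-\rho)\delta}2 .
$$

\emph{The modification.}
Enlarge one of $S$ and $S'$ by $O(\mu k)$ vertices of its community, keeping the sets disjoint. The exact number is chosen below. This changes $W(S,S')$ by $O(\|W\|k\sqrt\mu)=O(k\sqrt{pk})=o(\mu k^2)$, so \eqref{eq:pair} persists. Remove $S\cup S'$ from $U$, and turn $S$ and $S'$ into cliques.

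Next treat the pairs in $U\times S'$ independently. Insert each missing edge inside a community with probability $\delta\mu/(1-p)$. Delete each existing edge between the communities with probability $\delta\mu/q$. The expected increase of $b_{ij}$ is $\delta\mu(1-w_{ij}/(1-p))$ for pairs of the first kind and $\delta\mu(1-w_{ij}/q)$ for pairs of the second. So the expected increase on $U\times S'$ is $\delta\mu\uno_U\uno_{S'}^\t$, up to a matrix of norm $O(\|W\|)$.

All degrees of $A$ are $O(\|W\|^2)=O(np)$. Hence the variances of these changes sum to $O(np)$ in each row and column. By Theorem \ref{thm:norm} we can fix an outcome that differs from its expectation by $O(\sqrt{np})$ in norm. The total number of changes is then $O(k^2+\mu nk)=O(k^2)$. For $\beta=\alpha$, \eqref{eq:small} gives
\begin{equation}\label{eq:Battack}
 B=h(\uno_S\uno_S^\t+\uno_{S'}\uno_{S'}^\t)+\mu J
   +\delta\mu(\uno_U\uno_{S'}^\t+\uno_{S'}\uno_U^\t)+E,
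\end{equation}
where $\|E\|=o(\mu\sqrt{nk})$.

\smallskip
\emph{Reduction to order two.}
Let $F$ be the $n\times2$ matrix with columns $\uno_S/\sqrt{|S|}$ and $\uno_{S'}/\sqrt{|S'|}$, and let $\Pi=I-FF^\t$. Let $Y$ have columns $\uno$ and $\uno+\delta\uno_U$. The block $S\times S'$ was not modified. So \eqref{eq:pair} and \eqref{eq:Battack} give, with errors measured in norm,
\begin{gather*}
 F^\t BF=\begin{pmatrix}h|S|&(1-\kappa)\mu k\\(1-\kappa)\mu k&h|S'|\end{pmatrix}+o(\mu k),\\
 \Pi BF=\mu\sqrt k\,\big(Y+o(\sqrt n)\big),\qquad\Pi B\Pi=\mu J+o(k).
\end{gather*}
Taking $\beta=\alpha+o(\mu)$ adds $(\alpha-\beta)zz^\t$ to $B$, which is absorbed by the three error terms.

Since $\rho<1$, the two largest eigenvalues of $B$ are $hk+o(k)$. Let $\lambda$ be either of them. Then
$$
 (\lambda I-\Pi B\Pi)^{-1}=\frac{G+o(1)}{hk},\qquad G=I+\frac\rho{1-\rho}\,\frac Jn .
$$
Write a unit eigenvector of $\lambda$ as $Fc+w$ with $w=\Pi w$. The eigenvalue equation becomes
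\begin{align}
 w&=(\lambda I-\Pi B\Pi)^{-1}\Pi BFc=\frac{\mu}{h\sqrt k}\big(GYc+o(\sqrt n)\big),\label{eq:bulk}\\
 \lambda c&=\Big(F^\t BF+\rho\mu k\,\frac{Y^\t GY}n+o(\mu k)\Big)c .\label{eq:two}
\end{align}
The matrix $Y^\t GY/n$ has a limit that depends only on $\rho$, $\delta$ and $u_0$. The off-diagonal entry of this limit is $(1+\delta u_0)/(1-\rho)$. Hence the off-diagonal entries in \eqref{eq:two} are $-(c_0+o(1))\mu k$.

Now choose $|S|-|S'|=O(\mu k)$ so that the first diagonal entry in \eqref{eq:two} exceeds the second by $(c_0(a-1/a)+o(1))\mu k$. Up to a multiple of the identity, the same for both values of $\lambda$, the matrix in \eqref{eq:two} is then
$$
 c_0\mu k\,(H+o(1)),\qquad H=\begin{pmatrix}a&-1\\-1&1/a\end{pmatrix}.
$$
The eigenvalues of $H$ are $0$ and $a+1/a$, the latter with eigenvector $(a,-1)^\t$. By \eqref{eq:bulk} and \eqref{eq:small}, $\|w\|_2\to0$. So the vectors $c$ coming from orthonormal eigenvectors of the two largest eigenvalues of $B$ are asymptotically orthonormal. They must therefore approach different eigenspaces of $H$. Hence $\lambda_1(B)$ is simple, and its vector $c$ can be taken to be a positive multiple of $(a,-1)^\t+o(1)$.

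Finally, the choice of $a$ gives
$$
 GY\begin{pmatrix}a\\-1\end{pmatrix}
 =\frac{a-1-\rho\delta u_0}{1-\rho}\,\uno-\delta\uno_U=\frac\delta2(\uno-2\uno_U).
$$
By \eqref{eq:bulk}, $w$ has the signs of $\uno-2\uno_U$ with $o(n)$ exceptions. The eigenvector equals $w$ outside $S\cup S'$.
\end{proof}

\begin{proof}[Proof of parts (2) and (3) of Theorem \ref{thm:sharp}]
It suffices to show that every subsequence has a further subsequence along which the claims hold. We shall find parameters satisfying \eqref{eq:scales} and, with high probability, sets satisfying \eqref{eq:pair}. Theorem \ref{thm:norm} and Lemma \ref{lem:attack} then prove part (2). Indeed, taking $U$ to be the community of $S'$ causes $n/2-o(n)$ errors, and taking $U=\{i:s_i\ne z_i\}$ produces a prescribed sign vector $s$.

By \eqref{eq:psi}, $\Phi$ is bounded. We may assume that it is bounded away from zero or tends to zero. Let $N=\lfloor n/4\rfloor$.

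\smallskip
\emph{Case 1: $\Phi\asymp1$.}
Choose $\varepsilon>0$ and numbers $r_n$ with $\psi(r_n)\le1-2\varepsilon$. By \eqref{eq:psi} we may assume $r_n\to r\in(0,1)$. Put
$$
 \rho=(1-\varepsilon)r,\qquad k=\lfloor\mu n/(\rho h)\rfloor,\qquad t_n=\mu/(1-r_n),
$$
and fix $\kappa$ strictly between $1/(1-\rho)$ and $1/(1-r)$. Then \eqref{eq:scales} holds, since $\mu^2k/p\asymp L\to\infty$. As $\log(N/k)=L-O(1)$, for large $n$ we have
\begin{equation}\label{eq:entropy}
 k\Lambda(t_n)\le2L\,\psi(r_n)\,r_n/\rho\le2\log(N/k).
\end{equation}
We may assume that the minimum defining $\Lambda(t_n)$ is always attained by the same term.

If it is the first term, then $t_n\le p$ because that term is finite. So $p-\kappa\mu\asymp p$. Apply Lemma \ref{lem:submatrix} to the block of $A$ between two disjoint $N$-subsets of $C$, with $\pi=p$ and $\pi'=p-\kappa\mu$.

If it is the second term, then \eqref{eq:entropy} gives
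$$
 t_n\log(1+t_n/q)-t_n\le D(q+t_n\|q)=O(L/k)=O(\mu^2/p)=O(\mu).
$$
Hence $\mu=O(q)$, so $q\asymp p$. Apply Lemma \ref{lem:submatrix} to an $N\times N$ block between $C$ and $\bar C$, with $\pi=q$ and $\pi'=q+\kappa\mu$.

In both cases the entropy hypothesis follows from \eqref{eq:entropy} and $\kappa\mu\le t_n$, and the lemma yields \eqref{eq:pair}.

\smallskip
\emph{Case 2: $\Phi\to0$.}
By independent random insertions and deletions, the adversary can turn $A$ into a sample of the block model with the same $\alpha$ and any larger $\mu\le\alpha$. Monotone modifications compose, so we may replace $\mu$ by
$$
 \max\{\mu,\mu_0\},\qquad\mu_0=\min\{\alpha/2,(\alpha/n)^{1/3}\}.
$$
This preserves $np\ge\log n$, and keeps $q/p$ bounded away from zero if it was so. With the new parameters put $\chi=n\mu^3/\alpha$ and $\zeta=n\mu^2/\alpha$. Then
$$
 \zeta\ge\min\{n\alpha/4,(n/\alpha)^{1/3}\}\to\infty .
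$$
If $\chi>1$, then $\mu$ was not replaced and $\zeta>1/\mu$, so $\chi\le2\Phi\log\zeta$. Thus $1+\chi=o(\log\zeta)$ in all cases.

Choose $\omega$ with $1+\chi=o(\omega)$ and $\omega=o(\log\zeta)$, and let
$$
 k=\lceil\omega\alpha/\mu^2\rceil=\lceil\omega n/\zeta\rceil .
$$
Since $\mu n/k\le\chi/\omega$, condition \eqref{eq:scales} holds with $\rho=0$. Take $\kappa=\frac32$, $\pi=p$ and $\pi'=p-\kappa\mu\ge p/4$. Then $kD(\pi'\|\pi)=O(\omega)$, whereas $\log(N/k)=(1-o(1))\log\zeta$. Lemma \ref{lem:submatrix}, applied between two disjoint $N$-subsets of $C$, again yields \eqref{eq:pair}. This proves part (2).

\smallskip
If $\liminf\Psi>0$, only Case 1 occurs, by \eqref{eq:psi}. The number of changes is then $O(k^2)=O(\mu^2n^2)$. Hence $\uno^\t A'\uno/n^2=\alpha+o(\mu)$ with high probability, and Lemma \ref{lem:attack} applies with this value of $\beta$. This proves part (3).
\end{proof}

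We do not claim that the sets $S$ and $S'$ can be found efficiently, so the threshold for an adversary limited to polynomial time may be lower. For $p+q>1$ Theorem \ref{thm:robust} still applies, but we have not determined the sharp threshold.

\end{document}
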